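\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{fullpage}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{bigthm}{Theorem}
\renewcommand{\thebigthm}{\Alph{bigthm}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The price of locality in convex reconstruction\\ of gradient-sparse signals and images}
\author{Claude}
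\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Needell and Ward proved that total variation minimization reconstructs images stably, and asked about one-dimensional signals and other regularizers. This article determines, up to constant factors, what can be achieved by any regularizer that is a sum of convex terms, each involving only pixels within distance $r$ of one another. For signals of length $N$ with $s\ge2$ jumps, the best such regularizer needs on the order of $s\log(eN/s)+\sqrt{sN/r}$ Gaussian measurements. For $N\times N$ images with $s$-sparse gradient, where $s\ge4r$, it needs on the order of $sL+sL^{3/2}/r$, with $L=\log(eN^2/s)$. We also find the smallest order of restricted isometry in the Haar basis that can guarantee recovery. Explicit regularizers attain all of these lower bounds, with stable and robust error estimates.
\end{abstract}

\section{Introduction}

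A compressed sensing method usually has two ingredients. The first is a matrix $A$ with few rows, which produces data $y=Ax+\xi$ from an unknown signal $x$, with noise $\|\xi\|_2\le\varepsilon$. The second is a convex function $R$, the \emph{regularizer}, which selects an estimate
\begin{equation}\tag{$P_R$}
\hat x\in\argmin_z R(z)\quad\text{such that}\quad\|Az-y\|_2\le\varepsilon .
\end{equation}
We say that $R$ \emph{recovers $x$ from $A$} if $x$ is the only solution when $\varepsilon=0$.

There are two standard benchmarks for a regularizer. One is the number $m$ of rows it needs when $A$ is \emph{Gaussian}, that is, has independent $N(0,1/m)$ entries. The other is the order it needs in the following deterministic condition, which covers many structured matrices as well.

\begin{definition}
A matrix $\Phi$ has the restricted isometry property (RIP) of order $K$ and level $\delta$ if $\big|\|\Phi v\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ whenever $v$ has at most $K$ nonzero entries.
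\end{definition}

For sparse vectors the $\ell_1$ norm is optimal on both benchmarks, up to constants, although each of its terms sees a single coordinate. We show that for vectors with sparse \emph{gradient}, in one or two dimensions, no regularizer assembled from small convex pieces is optimal, and we find how large the pieces must be.

\subsection{Imaging with local regularizers}

Let $N$ be a power of two, let $d\in\{1,2\}$, and put $V=\{1,\dots,N\}^d$. For $x\in\R^V$, the gradient $\nabla x$ lists the differences of $x$ over the edges of the grid, and $\|\nabla x\|_1$ is the total variation. We write
\[
\Sigma_s=\{x:\|\nabla x\|_0\le s\},\qquad
\sigma_s(x)=\|\nabla x-(\nabla x)_s\|_1,\qquad L=\log(eN^d/s),
\]
where $(\nabla x)_s$ keeps the $s$ entries of largest magnitude. The orthonormal Haar transform is denoted by $\cH$. Its basis consists of a constant and of $2^d-1$ wavelets on each dyadic cube of side $2\ell\ge2$, which take the values $\pm(2\ell)^{-d/2}$ there.

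Needell and Ward \cite{NW} proved two theorems on total variation minimization for $d=2$. Their Theorem~4 gives
\begin{equation}\label{eq:NW}
\|x-\hat x\|_2\le CL\Big(\frac{\sigma_s(x)}{\sqrt s}+\varepsilon\Big)
\end{equation}
from $O(sL)$ measurements. One block of these has the RIP of order $2s$ in the Haar basis, and four further blocks are built specially to sense the gradient. Their Theorem~5 needs no special blocks and has no factor $L$, but requires $A\cH^{-1}$ to have the RIP of order $Cs\log^3N$. The authors expected the special blocks to be unnecessary. They left the case $d=1$ of Theorem~5 open, and proposed to study other analysis operators, for instance sums of total variation and wavelet norms.

To treat these questions for many regularizers at once, we classify regularizers by one parameter.

\begin{definition}\label{def:range}
A regularizer has \emph{range $r$} if it is a finite sum
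\[
R(x)=\sum_Q\phi_Q(x|_Q),
\]
where each window $Q\subset V$ has $\ell_\infty$-diameter at most $r$ and each $\phi_Q:\R^Q\to\R$ is convex.
\end{definition}

The terms may vary with position, and they need not be even or homogeneous. Isotropic, anisotropic, weighted and Huber total variation have range $1$. The definition also covers higher order differences, $\ell_1$ norms of wavelet coefficients with supports of diameter at most $r$, and learned sums of convex functions of filter responses \cite{Gou}. Every finite convex function has range $N$.

\subsection{Contribution of this paper}

We evaluate both benchmarks for the best regularizer of each range.

\begin{bigthm}\label{thm:A}
Let $r\le N$ be powers of two. Assume $2\le s\le N$ if $d=1$, and $4r\le s\le N^2$ if $d=2$. Define
\begin{equation}\label{eq:rates}
M_1=K_1=sL+\sqrt{\frac{sN}{r}},\qquad
M_2=sL+\frac{sL^{3/2}}{r},\qquad
K_2=s+\frac{sL^2}{r}.
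\end{equation}
The following hold up to universal constant factors.
\begin{enumerate}[(i)]
\item $M_d$ is the least $m$ for which some regularizer of range $r$ recovers all of $\Sigma_s$ from $m$ Gaussian measurements with probability at least $1/2$.
\item $K_d$ is the least $K$ for which some regularizer of range $r$ recovers all of $\Sigma_s$ from every $A$ such that $A\cH^{-1}$ has the RIP of order $K$ and level $\delta<1/3$.
\end{enumerate}
\end{bigthm}

Thus no regularizer of bounded range, however it is designed or trained, recovers all piecewise constant signals from $o(\sqrt{sN})$ Gaussian measurements. Within the stated parameter ranges, the rate $sL$ is attainable exactly when $r$ is at least of order $N/(sL^2)$ for signals, and at least of order $\sqrt L$ for images. Our explicit regularizers of these ranges also have good error bounds. For images they improve the factor $L$ in \eqref{eq:NW} to $L^{1/4}$, using Gaussian measurements alone. For signals they give the optimal bound, with no logarithmic loss (Corollary~\ref{cor:stable}).

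\subsection{Previous work on recovery from gradient sparsity}

The closest result is due to Cai and Xu \cite{CX}. For $d=1$, they proved that total variation minimization needs on the order of $\sqrt{sN}$ Gaussian measurements or more, and that $O(\sqrt{sN}\log N)$ suffice. For $d=2$ they showed that $O(s\log^3N)$ suffice. See \cite{KKS} for subgaussian matrices and \cite{KW,Poon,ADX} for Fourier and Walsh sampling. Genzel, M\"arz and Seidel \cite{GMS} obtained $O(s\log^2N)$ for a fixed signal with well separated jumps. All of these results concern total variation itself. Minimizing $\|\cH x\|_1$, which is not local, recovers all signals with $s$ jumps from $O(s\log^2N)$ Gaussian measurements by the standard theory. The nonconvex algorithm of Xu and Fan \cite{XF} reaches the rate $sL$ in both dimensions, up to a discretization error. The terms involving $r$ in $M_1$ and $M_2$ are therefore not information-theoretic.

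Lower bounds for whole classes of convex methods are known in other settings. Kelner, Koehler, Meka and Rohatgi \cite{KKMR} treat the preconditioned Lasso on designs of large treewidth, and Celentano and Montanari \cite{CM} treat convex penalties for signals with independent entries. We know of no published bound for gradient sparsity that applies to all regularizers of a given range.

Several of our tools are borrowed. Comparing regularizers through sublevel sets and descent cones follows \cite{CRPW,ALMT,TGV}. The exponent $3/2$ comes from the matching theorem of Leighton and Shor \cite{LS,Tal}, in the form given by Ding and Wirth \cite{DW}; Zhang \cite{Zh} has applied that form to total variation denoising. Our one-dimensional regularizer is a truncated dyadic version of a fractional variation, whose coarea formula goes back to Visintin \cite{Vis}. Its analysis uses linear interpolation of signs, as in \cite{DHL}, and a multiscale version of the nearly-isotonic penalty of \cite{THT}.

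\subsection{Organization}

Section~\ref{sec:main} states the lower and upper bounds that make up Theorem~\ref{thm:A}. Section~\ref{sec:lower} proves the lower bounds. The upper bounds are proved in Section~\ref{sec:one} for signals and in Section~\ref{sec:two} for images. Section~\ref{sec:conc} lists open questions, and the appendix contains the routine arguments.

\section{Main results}\label{sec:main}

The letters $c,C$ denote positive universal constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants. For a bounded set $T\subset\R^V$ and a standard Gaussian vector $g$, put
\[
w(T)=\E\sup_{h\in T}\langle g,h\rangle,\qquad \Lambda(T)=\sup_{h\in T}\|\cH h\|_1 .
\]
The next proposition reduces both benchmarks to these two quantities. Its proof, in the appendix, uses standard arguments.

\begin{proposition}\label{prop:tool}
\leavevmode
\begin{enumerate}[(a)]
\item Let $T$ be a set of unit vectors. If $A$ is Gaussian with $m\ge C(1+w(T)^2)$, then with probability at least $1-e^{-cm}$ we have $\|Ah\|_2\ge1/2$ for all $h\in T$. The same inequality holds if $A\cH^{-1}$ has the RIP of order $K\ge100\Lambda(T)^2$ and level $\delta<1/3$.
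\item Let $T$ be compact and convex, with $0\in T$ and $\|h\|_2\le2$ on $T$. If $A$ is Gaussian with $1\le m\le w(T)^2/1000$, then with probability at least $1-2e^{-w(T)^2/200}$ its null space contains a nonzero point of $T$.
\item Let $h\ne0$, $0<\delta<1$ and $K\le\delta^2\|\cH h\|_1^2/(9\|h\|_2^2)$. There is a matrix $A$ with $Ah=0$ such that $A\cH^{-1}$ has the RIP of order $K$ and level $\delta$.
\end{enumerate}
\end{proposition}

We also use three known estimates. For the first two see \cite{Ver}, and for the third see \cite{ALMT}.
\begin{enumerate}[(W1)]
\item If $T_1,\dots,T_p$ lie in the unit ball, then $w(\bigcup_iT_i)\le\max_iw(T_i)+\sqrt{2\log p}$.
\item For $k\ge1$, the set $\{v\in\R^p:\|v\|_2\le1,\ \|v\|_1\le\sqrt k\}$ has $w^2\lesssim\min\{p,\,k\log(e+p/k)\}$.
\item The Euclidean projection $\Pi$ onto the cone of nondecreasing vectors in $\R^p$ satisfies $\E\|\Pi g\|_2^2=\sum_{i\le p}1/i\le\log(ep)$.
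\end{enumerate}

From now on we assume, as in Theorem~\ref{thm:A}, that
\begin{equation}\label{eq:standing}
r\le N\text{ are powers of two and}\quad 2d\,r^{d-1}\le s\le N^d .
\end{equation}
The lower bound on $s$ ensures that the indicator of a cube of side $r$ lies in $\Sigma_s$.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:standing}, and let $R$ be any regularizer of range $r$.
\begin{enumerate}[(i)]
\item There is an $x\in\Sigma_s$ with the following property. If $A$ is Gaussian with $m\le cM_d$ rows, then with probability at least $1-2e^{-cM_d}$, $R$ does not recover $x$ from $A$.
\item If $0<\delta<1$ and $K\le c\delta^2K_d$, then there are an $x\in\Sigma_s$ and a matrix $A$ such that $A\cH^{-1}$ has the RIP of order $K$ and level $\delta$, but $R$ does not recover $x$ from $A$.
\end{enumerate}
\end{theorem}

The regularizers that attain these bounds use differences at the lags $\cD_r=\{1,2,4,\dots,r\}$. For $d=1$, extend $x$ by zero to $\Z$, let $\nabla_\ell x=(x_{u+\ell}-x_u)_{u\in\Z}$, and set
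\begin{equation}\label{eq:R1}
R_r(x)=\sum_{\ell\in\cD_r}\ell^{-1/2}\|\nabla_\ell x\|_1 .
\end{equation}
For $d=2$, let $\nabla_\ell x$ list the differences over all pairs of pixels of $V$ at distance $\ell$ in a row or a column, and set
\begin{equation}\label{eq:R2}
R_r(x)=\sum_{\ell\in\cD_r,\ \ell<r}\ell^{-1}\|\nabla_\ell x\|_1+r^{-1/2}\|\nabla_rx\|_1 .
\end{equation}
Both have range $r$ and consist of $O(N^d\log 2r)$ absolute values. For $r=1$, \eqref{eq:R2} is the total variation.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:standing}, and suppose that $A\cH^{-1}$ has the RIP of order $K\ge CK_d$ and level $\delta<1/3$. Then for all $x\in\R^V$ and all $\|\xi\|_2\le\varepsilon$, every solution of $(P_R)$ with $R=R_r$ satisfies
\begin{equation}\label{eq:error}
\|x-\hat x\|_2\lesssim\sqrt{\frac rs}\,\sigma_s(x)+\varepsilon .
\end{equation}
If instead $A$ is Gaussian with $m\ge CM_d$ rows, the same conclusion holds with probability at least $1-e^{-cm}$.
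\end{theorem}

These two theorems imply Theorem~\ref{thm:A}, since its lower bounds are trivial when $M_d$ or $K_d$ is bounded. Choosing $r$ gives the following counterparts of \eqref{eq:NW}.

\begin{corollary}\label{cor:stable}
Let $s\le N^d$. In each case below there is an $r$, depending only on $N,s,m$, for which $R_r$ gives the stated bound for all $x$ and all $\|\xi\|_2\le\varepsilon$. In (a) and (b) this holds with probability at least $1-e^{-cm}$.
\begin{enumerate}[(a)]
\item If $d=1$, $s\ge2$ and $A$ is Gaussian with $CsL\le m<N$, then
\[
\|x-\hat x\|_2\lesssim\frac{\sqrt N}{m}\,\sigma_s(x)+\varepsilon .
\]
No matrix with $m$ rows and no decoder can improve the order of the factor $\sqrt N/m$.
\item If $d=2$, $s\ge4\sqrt L$ and $A$ is Gaussian with $m\ge CsL$, then $\|x-\hat x\|_2\lesssim L^{1/4}\sigma_s(x)/\sqrt s+\varepsilon$.
\item If $d=2$, $s\ge4L^2$ and $A\cH^{-1}$ has the RIP of order $Cs$ and level $\delta<1/3$, then $\|x-\hat x\|_2\lesssim L\,\sigma_s(x)/\sqrt s+\varepsilon$.
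\end{enumerate}
\end{corollary}

\noindent{\bf Remarks.}

{\bf 1.} For $s\ge4$, the order $s\log^3N$ in Theorem~5 of \cite{NW} can be lowered to $sL^2$, and no regularizer of range $1$ allows a lower order. In particular, the special blocks in Theorem~4 of \cite{NW} cannot simply be deleted. For $s\ge4L^2$, the RIP of order $O(s)$ suffices by itself if and only if the regularizer may have range of order $L^2$ or more. For $d=1$, the order $O(s)$ is insufficient for every convex regularizer once $N/s$ is large.

{\bf 2.} Theorem~\ref{thm:lower} concerns a regularizer chosen before the matrix. It makes no claim about matrices designed for a given regularizer, such as those in Theorem~4 of \cite{NW}.

{\bf 3.} The constraint $0\le z\le1$ on pixel values does not help. In the proof of Theorem~\ref{thm:lower}, both $x$ and its competitor have entries in $[-1,1]$, so we may apply the theorem to $z\mapsto R((\one+z)/2)$.

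\section{Sublevel sets of local regularizers}\label{sec:lower}

Fix a regularizer $R$ of range $r$. Let $\cS=\{x\in\Sigma_s:\|x\|_2\le1\}$, and let $x^*$ \emph{maximize} $R$ on this compact symmetric set. Put $\Delta=R(x^*)-R(0)\ge0$ and
\[
\Psi(z)=R(z)+R(-z)-2R(0)=\sum_Q\psi_Q(z),\qquad
\psi_Q(z)=\phi_Q(z|_Q)+\phi_Q(-z|_Q)-2\phi_Q(0).
\]
Each $\psi_Q$ is convex and nonnegative, and vanishes at $0$. Consider the compact convex sets
\[
\cK=\{z:\|z\|_2\le1,\ \Psi(z)\le2\Delta\},\qquad
T=\{z-x^*:\|z\|_2\le1,\ R(z)\le R(x^*)\}.
\]
Recovery of $x^*$ fails whenever $\ker A$ contains a nonzero point of $T$. By the choice of $x^*$ we have $\cS\subset\cK$ and $0,-x^*\in T$. If $z\in\cK$, then $R(z)+R(-z)\le2R(x^*)$, so one of the points $\pm z-x^*$ lies in $T$. Hence $\cK\subset T-T$, and
\begin{equation}\label{eq:KT}
w(\cK)\le2w(T),\qquad\Lambda(\cK)\le2\Lambda(T).
\end{equation}

Locality forces $\cK$ to be much larger than $\cS$. The reason is that, inside any one window, the indicator of a large set looks either like a constant or like the indicator of a thin collar along the boundary of the set.

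Divide $V$ into dyadic cubes of side $r$, called \emph{cells}. They form a coarse grid $\{1,\dots,n\}^d$ with $n=N/r$. Let $\cJ$ be the linear isometry that sends the coordinate vector of a cell $B$ to $r^{-d/2}\one_B\in\R^V$. Then $\cJ^*g$ is standard Gaussian, and $\cJ$ maps the Haar basis of the coarse grid into that of $V$. For a finite $E\subset\Z^d$, let $|\partial E|$ be the number of edges of $\Z^d$ with exactly one end in $E$. Finally, put
\[
q=\lfloor s/(2d\,r^{d-1})\rfloor\ge1 .
\]

\begin{lemma}\label{lem:collar}
Suppose $q\le n^d$. If $E$ is a set of cells and $P\ge\max\{|\partial E|,\sqrt{qn^d}\}$, then
\[
\frac{\sqrt q}{14P}\,\cJ\one_E\in\cK .
\]
\end{lemma}

\begin{proof}
In this proof we identify a set of cells with its union in $V$. Put $a=(qr^d)^{-1/2}$ and $t=aq/(14P)$. The vector in question is $t\one_E$. Since $t\le N^{-d/2}/14$, its norm is at most $1$.

Let $O$ be the set of cells of $E$ that touch, possibly at a corner, a cell of $\Z^d$ outside $E$. For $d=2$, each cell of $O$ lies in a $2\times2$ block that contains an edge of $\partial E$. It follows that $|O|\le6|\partial E|$, and this is clear for $d=1$.

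All cells met by a window $Q$ touch one another. Therefore either $\one_E=\one$ on $Q$, or $\one_E=\one_O$ on $Q$. As the functions $\psi_Q$ are nonnegative,
\[
\Psi(t\one_E)\le\Psi(t\one)+\Psi(t\one_O).
\]
We have $N^{-d/2}\one\in\cS$, so convexity gives $\Psi(t\one)\le\Delta$. Since $P\ge q$, we can split $O$ into $k\le7P/q$ groups $O_i$ of at most $q$ cells each. Every $a\one_{O_i}$ lies in $\cS$, and $kt/a\le1/2$. Convexity now gives
\[
\Psi(t\one_O)\le\frac ta\sum_{i=1}^k\Psi(a\one_{O_i})\le\Delta .\qedhere
\]
\end{proof}

For images we need the following form of the Leighton--Shor theorem. Here $g(F)=\sum_{u\in F}g_u$.

\begin{proposition}[{\cite[Theorem 1.6 and Proposition 2.2]{DW}}]\label{prop:DW}
Let $(g_u)_{u\in\Z^2}$ be independent standard Gaussian variables.
\begin{enumerate}[(a)]
\item For $\nu\ge3$, $\ \E\max_Fg(F)/|\partial F|\ge c\log^{3/4}\nu$, where $F$ runs over the connected subsets of $\{-\nu,\dots,\nu\}^2$ that contain $0$.
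\item With probability at least $1/2$, all subsets $F$ of a given $b\times b$ square satisfy $|g(F)|\le C\log^{3/4}(2b)\,|\partial F|$.
\end{enumerate}
\end{proposition}

In \cite{DW}, the upper bound is stated for simply connected sets and is extended to connected sets directly afterwards. Part (b) follows by summing over components.

\subsection{Proof of Theorem \ref{thm:lower}}

We first show that
\begin{equation}\label{eq:goal}
w(\cK)^2\gtrsim M_d,\qquad
\Lambda(\cK)^2\gtrsim\begin{cases}s+\sqrt{sN/r},&d=1,\\ K_2,&d=2.\end{cases}
\end{equation}
It is enough to treat each summand separately.

\begin{description}
\item[Terms without $r$.]
The set $\cS$ contains every unit vector with $k=\lfloor s/2d\rfloor$ nonzero entries. Split $V$ into $k$ nearly equal groups and select the largest $|g_u|$ in each. This gives $w(\cK)^2\gtrsim k\log(N^d/k)\gtrsim sL$. Next put the value $k^{-1/2}$ on one pixel in each of $k$ different dyadic cubes of side $2$. The finest Haar coefficients of this vector give $\Lambda(\cK)^2\gtrsim s$.

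\item[The range term for signals.]
We may assume $n\ge s$, since otherwise $\sqrt{sN/r}\le s$. Let $k$ be the least power of two with $k\ge\sqrt{qn}$, so that $2\le k\le n$. Cut the coarse grid into $k$ equal blocks. Lemma~\ref{lem:collar} applies, with $P=2k$, to every union $E$ of blocks. The union of the blocks on which $\cJ^*g$ has positive sum satisfies $\E\langle g,\cJ\one_E\rangle=\sqrt{nk/2\pi}$. The union of alternate blocks has $k/2$ Haar coefficients of size $\sqrt{n/2k}$. Thus both $w(\cK)^2$ and $\Lambda(\cK)^2$ are at least $cqn/k\asymp\sqrt{sN/r}$.

\item[The range term for images: Haar coefficients.]
Here and in the next step we may assume that $L$ exceeds a large constant and that $r\le L^2$. Otherwise the terms without $r$ dominate. Then $q\asymp s/r$ and $n^2/q\ge e^L/L^2$, so
\begin{equation}\label{eq:logn}
\log(n/\sqrt q)\ge L/4 .
\end{equation}
Let $k$ be the least power of two with $k\ge\sqrt q$, and cut the coarse grid into $k$ vertical bands of width $b=n/k$. Let $E$ consist of the first $\lfloor b/3\rfloor$ columns of each band. Lemma~\ref{lem:collar} applies with $P=4kn$.

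Let $\ell$ be a power of two with $4\le\ell\le b$. The distance from $\lfloor b/3\rfloor$ to $\ell\Z$ is at least $\ell/3-2/3\ge\ell/6$. So each of the $kn/\ell$ dyadic squares of side $\ell$ that are crossed by the right edge of a stripe carries a Haar coefficient of $\one_E$ of size at least $\ell/6$. Summing over $\ell$ gives $\|\cH\cJ\one_E\|_1\ge kn(\log_2b-1)/6$. By \eqref{eq:logn}, $\Lambda(\cK)^2\gtrsim qL^2$.

\item[The range term for images: Gaussian width.]
Apply Proposition~\ref{prop:DW}(a) with $\nu=\lfloor n/(3\sqrt q)\rfloor$. Sort the sets $F$ into $O(\log\nu)$ classes $p/2<|\partial F|\le p$, where $p$ is a power of two. The vectors $\one_F/|\partial F|$ lie in the unit ball. By (W1), some class has
\[
\E\max_F g(F)/|\partial F|\ge c\log^{3/4}\nu-C\sqrt{\log\log\nu}\gtrsim L^{3/4}.
\]
After adding the empty set to this class we obtain $\E\max_Fg(F)\gtrsim pL^{3/4}$. Its nonempty members are connected and contain $0$, so they lie in one square of side $b=2\min\{p,\nu\}+1$. Note that $b\le3p$ and $b\le n/\sqrt q$.

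Place $k^2$ disjoint translates of this square in the coarse grid, where $k=\lfloor n/b\rfloor\ge n/2b$. In each of them choose the member of the translated class on which $\cJ^*g$ has the largest sum, and let $E$ be the union of the chosen sets. Put $P=12k^2p$. Then $|\partial E|\le P$ and $P\ge3n^2p/b^2\ge n^2/b\ge n\sqrt q$. Lemma~\ref{lem:collar} yields
\[
w(\cK)\gtrsim\frac{\sqrt q}{P}\,k^2pL^{3/4}\gtrsim\sqrt q\,L^{3/4}.
\]
\end{description}

This proves \eqref{eq:goal}. Part (i) follows from \eqref{eq:KT} and Proposition~\ref{prop:tool}(b). By \eqref{eq:KT}, some $h\in T$ has $\|\cH h\|_1/\|h\|_2\ge\Lambda(\cK)/4$. Proposition~\ref{prop:tool}(c) then gives part (ii), except for the term $sL$ when $d=1$. For that term we use a different signal.

\begin{description}
\item[The term $sL$ in $K_1$.]
We may assume that $L$ is large. Let $k$ be the largest power of two with $k\le s/2$, and cut $V$ into $k$ blocks of length $b=N/k$. Consider the signals that consist, on each block, of a run of ones followed by a run of zeros, where either run may be empty. They lie in $\Sigma_s$. Let $x^{**}$ maximize $R$ among them.

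In each block, the end of the run of ones can move by $b/2$ places in at least one direction. Fix such a direction in each block. Moving all the ends by $j\le b/2$ places gives a member $x^{**}+h_j$ of the family. Hence $R(x^{**}+h)\le R(x^{**})$ for every convex combination $h$ of the $h_j$. One such combination is a positive multiple of the following vector $f$. In each block, $f$ equals $\pm u^{-1/2}$ at the $u$th place in the chosen direction for $1\le u\le b/2$, with one sign per block, and it vanishes elsewhere.

Clearly $\|f\|_2^2\le k\log(eb)$. If $\ell$ is a power of two with $2\le\ell\le b/4$, then the first $2\ell$ of these places contain a dyadic interval of length $\ell$. Its Haar coefficient has size at least
\[
\ell^{-1/2}\,(\ell/2)^2\cdot\tfrac12(2\ell)^{-3/2}=2^{-9/2}.
\]
Therefore $\|\cH f\|_1\gtrsim k\log b$ and $\|\cH f\|_1^2/\|f\|_2^2\gtrsim sL$. Proposition~\ref{prop:tool}(c) completes the proof. \qed
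\end{description}

\section{A cone constraint for one-dimensional signals}\label{sec:one}

In this section $d=1$, and $R=R_r$ is given by \eqref{eq:R1}. The usual cone constraint compares a perturbation $h$ on and off the support of each $\nabla_\ell x$, and it loses a logarithm here. We show instead that a perturbation which barely increases $R$ is a piecewise monotone vector plus a vector on which $R$ is small. For an interval $J$, the quantity
\[
D_J(h)=\sum_{\ell\in\cD_r}\ell^{-1/2}\sum_{u,\,u+\ell\in J}(h_u-h_{u+\ell})_+
\]
measures how far $h$ is from being nondecreasing on $J$.

\begin{lemma}\label{lem:deficit}
For each $z\in\Sigma_s$ there are a partition of $V$ into at most $Cs$ intervals $J$, and signs $\omega_J$, such that for all $h\in\R^V$,
\[
\sum_JD_J(\omega_Jh)\le R(z+h)-R(z)+C\sqrt s\,\|h\|_2 .
\]
\end{lemma}

\begin{proof}
Partition $\Z$ into \emph{pieces}: the two half-lines outside $V$, and the at most $s+1$ maximal intervals of $V$ on which $z$ is constant. For pieces $I<I'$, let $\lambda=\min\{|I|,|I'|\}$ and let $\rho$ be the number of integers strictly between them. Let $\omega(I,I')$ be the sign of the value of $z$ on $I'$ minus its value on $I$, taken to be $+1$ if the values agree. Call $I,I'$ \emph{close} if $\rho<\lambda<\infty$.

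On each side, a finite piece is close to at most one piece that is at least as long as itself. So there are at most $2(s+1)$ close couples. If $I_1',I_2',\dots$ are the pieces close to $I$ on one side, in order of distance, then their parameters satisfy
\begin{equation}\label{eq:growth}
\lambda_{j+1}>\rho_{j+1}\ge\lambda_1+\dots+\lambda_j .
\end{equation}

\begin{description}
\item[Interpolating the signs.]
We attach a number $\eta_\ell(u)\in[-1,1]$ to each pair $(u,u+\ell)$ with $\ell\in\cD_r$. Call the pair \emph{crossing} if $u\in I$ and $u+\ell\in I'\ne I$. In that case $\lambda$ is finite, because $\ell\le N$. Put $k=\max\{1,\lfloor\lambda/2\ell\rfloor\}$ and define the \emph{tent}
\[
\eta_\ell(u+j\ell)=\omega(I,I')\,(1-|j|/k),\qquad|j|<k .
\]
The tent is \emph{short} if $k=1$, which means that $\lambda<4\ell$, and \emph{long} otherwise.

For a long tent we have $\rho<\ell\le\lambda/4$, so $I$ and $I'$ are close. The points $u+j\ell$ with $-k<j\le0$ are among the last $\lambda/2$ points of $I$, and those with $0<j\le k$ are among the first $\lambda/2$ points of $I'$. A residue class modulo $\ell$ leaves a piece at most once on each side. Hence no pair belongs to two tents. Set $\eta_\ell=0$ on all remaining pairs, and define $\zeta$ by
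\[
\zeta_v=\sum_{\ell\in\cD_r}\ell^{-1/2}\big(\eta_\ell(v-\ell)-\eta_\ell(v)\big).
\]
A tent contributes $\pm\ell^{-1/2}/k$ to $\zeta$ at its points $u+j\ell$, $-k<j\le k$, and nothing elsewhere. We claim that $\|\zeta\|_2^2\lesssim s$.

\item[Short tents.]
Let $W_\ell$ be the set of points of short tents of lag $\ell$. Each such tent has a point in a piece shorter than $4\ell$, and each point lies in at most two pairs of lag $\ell$. Thus $|W_\ell|\le4\sum_{|I|<4\ell}|I|$, and the contribution to $\zeta$ is bounded pointwise by $2\sum_\ell\ell^{-1/2}\one_{W_\ell}$. At each point, this geometric sum is at most a constant times its largest term. Its squared norm is therefore at most
\[
C\sum_\ell\frac{|W_\ell|}{\ell}\lesssim\sum_{I\text{ finite}}\ \sum_{\ell\in\cD_r,\ \ell>|I|/4}\frac{|I|}{\ell}\lesssim s .
\]

\item[Long tents.]
Here $1/k\le4\ell/\lambda$. The long tents of one close couple contribute at most $\sum_{\ell\le\lambda/4}4\ell^{1/2}/\lambda\lesssim\lambda^{-1/2}$ at any point, and they affect at most $\lambda/2$ points in each of the two pieces. Fix a piece and a side. By \eqref{eq:growth}, the $\lambda_j$ increase and $\lambda_{j+2}\ge2\lambda_j$. So the sum of the bounds $\lambda_j^{-1/2}$ at any point is again at most a constant times its largest term, and its squared norm is at most $C\sum_j\lambda_j^{-1}\lambda_j$. Different pieces and sides affect disjoint sets of points. The total is at most a constant times the number of close couples, which proves the claim.

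\item[The partition.]
For a close couple $I,I'$, number the points of each piece $1,2,\dots$, starting from the end that faces the other piece. The points with numbers in $(\rho,\lambda/2]$ form a \emph{zone} in each piece, and we give both zones the sign $\omega(I,I')$. Zones on the same side of a piece are disjoint by \eqref{eq:growth}, and zones on opposite sides lie in opposite halves. Cut $V$ at the ends of all pieces and all zones. This gives $O(s)$ intervals $J$. Let $\omega_J$ be the sign of the zone containing $J$, or $+1$ if there is none.

Suppose that $u,u+\ell\in J$ and $\eta_\ell(u)\ne0$. The pair is not crossing, so it belongs to a long tent. Of its two points, the one farther from the crossing has a number in $(\ell,\lambda/2]$, and so lies in a zone of that tent's couple. This zone contains $J$. Consequently
\begin{equation}\label{eq:signs}
\omega_J\,\eta_\ell(u)\ge0\qquad\text{whenever }u,u+\ell\in J .
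\end{equation}
\end{description}

Write $a=h_{u+\ell}-h_u$. When $z$ is replaced by $z+h$, the absolute difference over a crossing pair grows by at least $\eta_\ell(u)a$. Over any other pair it grows by exactly $|a|$. Hence
\[
R(z+h)-R(z)\ge\langle\zeta,h\rangle+\sum_{\ell\in\cD_r}\ell^{-1/2}\sum_{\text{not crossing}}\big(|a|-\eta_\ell(u)a\big).
\]
Every term of the last sum is nonnegative. By \eqref{eq:signs}, the term of a pair inside $J$ is at least $(-\omega_Ja)_+$. The bound on $\|\zeta\|_2$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:monotone}
Let $h$ be supported on an interval $J\subset V$. There is a vector $f$, supported on $J$ and nondecreasing there, with $\|f\|_2^2\le2\|h\|_2^2$ and $R(h-f)\le100D_J(h)$.
\end{lemma}

\begin{proof}
As in isotonic regression, we work with one level set at a time. Identify $J$ with $\{1,\dots,p\}$. For each $E\subset J$, fix a terminal interval $E^*=\{i+1,\dots,p\}$, $0\le i\le p$, that minimizes $|E\triangle E^*|$. Then $\one_E-\one_{E^*}=\one_U-\one_{U'}$, where $U=E\setminus E^*$ and $U'=E^*\setminus E$.

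Let $\cN(j)$ count the $u\in E$ with $u+j\in J\setminus E$, so that $D:=D_J(\one_E)=\sum_{\ell\in\cD_r}\ell^{-1/2}\cN(\ell)$. The function $\cN$ is subadditive. Expanding $j$ in binary, we get
\begin{equation}\label{eq:alllags}
\sum_{j\le r}j^{-3/2}\cN(j)\le\sum_{\ell\in\cD_r}\cN(\ell)\sum_{j\ge\ell}j^{-3/2}\le3D .
\end{equation}
For $u\in U$ put $t_u=i+1-u$. By the minimality of $E^*$, at least $t_u/2$ of the points $v\in\{u,\dots,i\}$ lie outside $E$. Each of them has $0<v-u<t_u$. If $t_u\le r$, the pairs $(u,v)$ therefore contribute at least $\frac12t_u^{-1/2}$ to the left side of \eqref{eq:alllags}. It follows that $\sum_{u\in U,\,t_u\le r}t_u^{-1/2}\le6D$.

Because $U$ is finite,
\[
\|\nabla_\ell\one_U\|_1=2\,\#\{u\in U:u+\ell\notin U\}\le2\cN(\ell)+2\,\#\{u\in U:t_u\le\ell\}.
\]
Summing with weights $\ell^{-1/2}$ gives $R(\one_U)\le2D+8\sum_{u\in U,\,t_u\le r}t_u^{-1/2}\le50D$. Reflecting $J$ and complementing $E$ preserves $\cN$ and exchanges the roles of $U$ and $U'$. Hence
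\begin{equation}\label{eq:sets}
R(\one_E-\one_{E^*})\le100D_J(\one_E).
\end{equation}

Now let $E_\tau=\{u\in J:h_u>\tau\}$, and define
\[
f=\int_0^\infty\one_{E_\tau^*}\,d\tau-\int_{-\infty}^0\one_{J\setminus E_\tau^*}\,d\tau .
\]
This vector is nondecreasing on $J$. We have $h-f=\int_\R(\one_{E_\tau}-\one_{E_\tau^*})\,d\tau$ and $D_J(h)=\int_\R D_J(\one_{E_\tau})\,d\tau$, so \eqref{eq:sets} gives the bound on $R(h-f)$.

Comparing $E^*$ with $\emptyset$ and with $J$ shows that $|E^*|\le2|E|$ and $|J\setminus E^*|\le2|J\setminus E|$. The first integral in $f$ thus has squared norm
\[
\int_0^\infty\!\!\int_0^\infty|E_\tau^*\cap E_{\tau'}^*|\,d\tau\,d\tau'
\le2\int_0^\infty\!\!\int_0^\infty\min\{|E_\tau|,|E_{\tau'}|\}\,d\tau\,d\tau'=2\|h_+\|_2^2 .
\]
Likewise the second has squared norm at most $2\|h_-\|_2^2$. Both integrals are nonnegative vectors, so $\|f\|_2^2\le2\|h\|_2^2$.
\end{proof}

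\subsection{Proof of Theorem \ref{thm:upper} for signals}

\begin{description}
\item[Cone constraint.]
Let $T$ be the set of unit vectors $h$ such that $R(z+h)\le R(z)+2\sqrt s$ for some $z\in\Sigma_s$. Given $x$, choose $z\in\Sigma_s$ with $z_1=x_1$ and $\nabla z=(\nabla x)_s$. Counting the jump to zero at the right end, we have $\|\nabla_1(x-z)\|_1\le2\sigma_s(x)$. Since $\|\nabla_\ell v\|_1\le\ell\|\nabla_1v\|_1$, it follows that $R(x-z)\le8\sqrt r\,\sigma_s(x)$.

The error $h=\hat x-x$ satisfies $R(x+h)\le R(x)$, and therefore $R(z+h)\le R(z)+2R(x-z)$. By homogeneity, either $\|h\|_2\le8\sqrt{r/s}\,\sigma_s(x)$ or $h/\|h\|_2\in T$.

Now let $h\in T$. Apply Lemma~\ref{lem:deficit}, and then apply Lemma~\ref{lem:monotone} to each $\omega_Jh\one_J$. We obtain $h=f+v$, where $f$ is monotone on each of at most $Cs$ intervals that partition $V$, and
\[
\|f\|_2\le\sqrt2,\qquad\|v\|_2\le3,\qquad R(v)\lesssim\sqrt s .
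\]

\item[The monotone part.]
By concavity, $\sum_J\log(e|J|)\lesssim sL$. For a fixed partition and fixed directions of monotonicity, (W3) shows that the possible vectors $f$ have width $O(\sqrt{sL})$. There are at most $e^{CsL}$ such choices, so (W1) gives the same bound for their union.

For an interval $I$, at most two wavelets of each length $\ell$ have a nonzero inner product with $\one_I$, and each of these is at most $\min\{\ell,|I|\}/\sqrt\ell$ in size. Thus $\|\cH\one_I\|_1\lesssim\sqrt{|I|}$. The sets $\{f>\tau\}$ and $\{f<-\tau\}$ meet each $J$ in intervals. If $f_1^*\ge f_2^*\ge\cdots$ are the values of $|f|$ on $J$, then
\[
\|\cH(f\one_J)\|_1\lesssim\int_0^\infty\#\{u\in J:|f_u|>\tau\}^{1/2}\,d\tau
\le\sum_i\frac{f_i^*}{\sqrt i}\le\sqrt{\log(e|J|)}\,\|f\one_J\|_2 .
\]
The Cauchy--Schwarz inequality gives $\|\cH f\|_1\lesssim\sqrt{sL}$.

\item[The remainder.]
Let $c^{(\ell)}$ be the vector of Haar coefficients of $v$ on intervals of length $2\ell$. Then $\|c^{(\ell)}\|_1\le\ell^{-1/2}\|\nabla_\ell v\|_1$. The levels $\ell\le r$ and the constant coefficient have total $\ell_1$ norm $O(\sqrt s)$. By (W2), they contribute $O(\sqrt{sL})$ to the width.

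For $\ell>r$ we use $\|\nabla_\ell v\|_1\le(\ell/r)\|\nabla_rv\|_1$. Put $\kappa=\sqrt{sN/r}$ and $\theta=N/(\ell\kappa)$. The vector $c^{(\ell)}$ has at most $\kappa\theta$ entries, and it satisfies $\|c^{(\ell)}\|_2\le3$ and $\|c^{(\ell)}\|_1^2\lesssim s\ell/r=\kappa/\theta$. Hence its $\ell_1$ norm and, by (W2), its contribution to the width are both at most
\[
C\sqrt\kappa\,\min\{\theta,\ \theta^{-1}\log(e+\theta^2)\}^{1/2}.
\]
As $\theta$ runs through a geometric progression of ratio $2$, these bounds sum to $O(\sqrt\kappa)$.

\item[Tube constraint.]
We have shown that $w(T)^2\lesssim M_1$ and $\Lambda(T)^2\lesssim K_1$. Both $x$ and $\hat x$ are feasible, so the error $h=\hat x-x$ has $\|Ah\|_2\le2\varepsilon$. If $h/\|h\|_2\in T$, then Proposition~\ref{prop:tool}(a) gives $\|h\|_2\le4\varepsilon$. In both cases \eqref{eq:error} holds. \qed
\end{description}

\section{Proof of Theorem \ref{thm:upper} for images}\label{sec:two}

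Write \eqref{eq:R2} as $R(x)=\sum_{\ell\in\cD_r}\alpha_\ell\|\nabla_\ell x\|_1$. The weights satisfy $\sum\alpha_\ell\sqrt\ell\lesssim1$ and $\sum\alpha_\ell\,\ell\lesssim\sqrt r$.

\begin{description}
\item[Cone constraint.]
Let $S$ be the set of $s$ edges kept in $(\nabla x)_s$. Let $S_\ell$ be the set of pairs of lag $\ell$ whose connecting segment contains an edge of $S$. Each edge lies on at most $\ell$ such segments. Therefore
\[
\|(\nabla_\ell x)_{S_\ell^c}\|_1\le\ell\,\sigma_s(x),\qquad
\|(\nabla_\ell h)_{S_\ell}\|_1\le\sqrt{s\ell}\,\|\nabla_\ell h\|_2\le\sqrt{8s\ell}\,\|h\|_2 .
\]
For $h=\hat x-x$, the inequality $R(x+h)\le R(x)$ and the triangle inequality give
\[
R(h)\le2\sum_\ell\alpha_\ell\Big(\|(\nabla_\ell h)_{S_\ell}\|_1+\|(\nabla_\ell x)_{S_\ell^c}\|_1\Big)
\lesssim\sqrt s\,\|h\|_2+\sqrt r\,\sigma_s(x).
\]
So either $\|h\|_2\le\sqrt{r/s}\,\sigma_s(x)$, or $h/\|h\|_2$ belongs to
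\[
T=\{h:\|h\|_2=1,\ R(h)\le C\sqrt s\}.
\]

\item[Fine scales.]
A Haar coefficient on a square of side $2\ell$ is $(2\ell)^{-1}$ times a signed sum of distinct differences of lag $\ell$ inside that square. The vector $c^{(\ell)}$ of these coefficients thus satisfies
\begin{equation}\label{eq:haar2}
\|c^{(\ell)}\|_1\le\frac3{2\ell}\|\nabla_\ell h\|_1\le\frac32\|\nabla h\|_1 .
\end{equation}
For $h\in T$, the first inequality shows that the levels $\ell<r$ have total $\ell_1$ norm $O(\sqrt s)$. By (W2), they contribute $O(\sqrt{sL})$ to $w(T)$.

\item[Coarse scales.]
The remaining coefficients are those of the $n\times n$ image $\bar h=\cJ^*h$, with $n$ and $\cJ$ as in Section~\ref{sec:lower}. For $h\in T$,
\[
\|\bar h\|_2\le1,\qquad\|\nabla\bar h\|_1\le r^{-1}\|\nabla_rh\|_1\lesssim\sqrt{s/r}.
\]
Let $k$ be the largest power of two with $k\le\min\{n,\sqrt{s/r}\}$. Cut the coarse grid into $k^2$ squares $B$ of side $b=n/k$. Then $b\le2N/\sqrt s$, so $\log(2b)\lesssim L$. Apply \eqref{eq:haar2} to $\bar h$ on the $\log_2b$ finest levels, and apply the Cauchy--Schwarz inequality to the other $k^2$ coefficients. The coarse coefficients then have $\ell_1$ norm $O(L\sqrt{s/r})$. Hence $\Lambda(T)^2\lesssim K_2$.

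For the width, let $\gamma=C\log^{3/4}(2b)$ be as in Proposition~\ref{prop:DW}(b). Let $G_B$ be the set of $g'\in\R^B$ with $|g'(F)|\le\gamma|\partial F|$ for all $F\subset B$. If $g'\in G_B$ and $v\in\R^B$, integration over level sets bounds $\langle g',v\rangle$ by $\gamma$ times the total variation of the extension of $v$ by zero. At either end of a row or column, $|v|$ is at most the variation of $v$ along that line plus the mean of $|v|$ on it. Thus
\[
\langle g',v\rangle\le\gamma\big(3\|\nabla v\|_1+4\|v\|_1/b\big)\le\gamma\big(3\|\nabla v\|_1+4\|v\|_2\big).
\]
Let $\bar g=\cJ^*g$. On each square, replace $\bar g|_B$ by its nearest point in $G_B$, and sum over the squares:
\[
\langle\bar g,\bar h\rangle\le\gamma\big(3\|\nabla\bar h\|_1+4k\big)+\Big(\sum_B\dist(\bar g|_B,G_B)^2\Big)^{1/2}.
\]
Each $G_B$ has Gaussian measure at least $1/2$, so Gaussian concentration gives $\E\dist(\bar g|_B,G_B)^2\le C$. The coarse scales therefore contribute $O(L^{3/4}\sqrt{s/r})$ to the width, and $w(T)^2\lesssim M_2$.

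\item[Tube constraint.]
As before, the error satisfies $\|Ah\|_2\le2\varepsilon$, and Proposition~\ref{prop:tool}(a) gives $\|h\|_2\le4\varepsilon$ when $h/\|h\|_2\in T$. This proves \eqref{eq:error}. \qed
\end{description}

\section{Conclusion}\label{sec:conc}

With generic measurements, total variation loses a polynomial factor on signals and a logarithmic factor on images. Theorem~\ref{thm:A} shows that every convex regularizer of bounded range shares these losses, and it gives the exact rate at which a longer range removes them.

Two questions remain. We have not treated images with $s<4r$, for which a single cell need not have an $s$-sparse gradient. Also, regularizers defined by minimizing over auxiliary fields, such as total generalized variation, need not have small range in the sense of Definition~\ref{def:range}. For them our results give only the terms of \eqref{eq:rates} that do not involve $r$. It would be interesting to know how the rates depend on the number of auxiliary variables per pixel.

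\appendix

\section{Proofs of auxiliary results}

\subsection{Proof of Proposition \ref{prop:tool}}

(a) Gordon's inequality \cite{Gor} states that $\sqrt m\,\inf_{h\in T}\|Ah\|_2\ge\sqrt{m-1}-w(T)-t$ with probability at least $1-e^{-t^2/2}$. Take $t=\sqrt m/4$.

For the second claim we argue as in \cite{CRT}. Split $\cH h$ into blocks $c_0,c_1,\dots$ of $K$ entries, in order of decreasing magnitude. Then $\sum_{j\ge1}\|c_j\|_2\le\|\cH h\|_1/\sqrt K\le1/10$. So $\|c_0\|_2\ge9/10$, and
\[
\|Ah\|_2\ge\tfrac9{10}\sqrt{2/3}-\tfrac1{10}\sqrt{4/3}>\tfrac12 .
\]

(b) We use the net argument behind the Dvoretzky--Milman theorem; see \cite{Ver}. Let $w=w(T)$ and $F(\theta)=\sqrt m\max_{h\in T}\langle Ah,\theta\rangle$. This function is nonnegative and sublinear. For a unit vector $\theta$, Gaussian concentration gives $|F(\theta)-w|\le w/4$ except with probability $2e^{-w^2/128}$. So, with the stated probability, this holds on a $1/4$-net of the sphere with at most $9^m$ points. Sublinearity then gives $F\le5w/3$ on the sphere, and next $F\ge3w/4-5w/12>0$. Thus $A$ maps the convex cone $\Gamma$ generated by $T$ onto $\R^m$.

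Suppose that $\Gamma\cap\ker A=\{0\}$. For each $h\in\Gamma$ there is an $h'\in\Gamma$ with $Ah'=-Ah$, and then $h+h'=0$. So $\Gamma$ is a subspace on which $A$ is injective. This forces $w\le2\sqrt m$, a contradiction. Hence $\Gamma\cap\ker A$ has a nonzero point, and a positive multiple of that point lies in $T$.

(c) As in \cite{DG}, we build a matrix around a prescribed null vector. Let $c=\cH h$, and put
\[
\Phi=I-\frac{c\,\sgn(c)^{\mathsf T}}{\|c\|_1},\qquad A=\Phi\cH .
\]
Then $Ah=0$. If $v$ is $K$-sparse, then $\|\Phi v-v\|_2\le\sqrt K\,\|v\|_2\|c\|_2/\|c\|_1\le\frac\delta3\|v\|_2$, which implies the RIP of level $\delta$. \qed

\subsection{Derivation of Corollary \ref{cor:stable}}

For (b), take the largest power of two $r\le\sqrt L$. For (c), take the largest power of two $r\le\min\{L^2,N\}$, and note that $L^2\lesssim N$. Then $M_2\lesssim sL$ in the first case and $K_2\lesssim s$ in the second, so Theorem~\ref{thm:upper} applies.

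For (a), let $C_0\ge1$ be the constant in the condition $m\ge CM_1$ of Theorem~\ref{thm:upper}. Put $s'=\max\{s,\lceil c_0m^2/N\rceil\}$, where $c_0$ is a small constant. If $s'>s$, then
\[
s'\log(eN/s')\le2\sqrt{s'N}\le2\sqrt{2c_0}\,m .
\]
So in both cases we may assume $s'\log(eN/s')\le m/2C_0$. Let $r\ge1$ be the least power of two with $r\ge4C_0^2s'N/m^2$. Then $r\le N$ and $\sqrt{s'N/r}\le m/2C_0$. Moreover $r\lesssim s'N/m^2$, because $s'N/m^2\ge c_0$. Theorem~\ref{thm:upper}, with $s'$ in place of $s$, gives the error bound.

For optimality, let $A$ be any matrix with $m<N$ rows, and cut $V$ into $m+1$ intervals of nearly equal length. Some nonzero $h\in\ker A$ is constant on each interval. If $a\in\R^{m+1}$ lists its values, then
\[
\|h\|_2\gtrsim\sqrt{N/m}\,\|a\|_2,\qquad\sigma_s(h)\le\|\nabla h\|_1\le2\sqrt{m+1}\,\|a\|_2 .
\]
The signals $h$ and $-h$ produce the same data. On one of them, any decoder has error at least $\|h\|_2\gtrsim(\sqrt N/m)\,\sigma_s(h)$. \qed

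\end{document}
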